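# A sharp threshold for the proximal parameter of iterative hard thresholding on a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a box in $\mathbb R^n$, of an $\ell_0$ penalty plus a function that is $L$-smooth and $\alpha$-strongly convex, where $0\le\alpha<L$. Proximal iterative hard thresholding methods use the step size $1/(L+\mu)$, and for every $\mu>0$ they approach a fixed point of the thresholding map. We show that the cost of finding such a point has a sharp threshold at $\mu=L-\alpha$. For $\mu\ge L-\alpha$ we give a deterministic method whose number of function and gradient evaluations is polynomial in $n$ and logarithmic in the accuracy and in the bounds of the box. For every $\mu<L-\alpha$, every deterministic method needs $2^{n^{1/6}}$ evaluations on some instance. Thus the critical step size for convex functions is $1/(2L)$. For $\mu<(L-\alpha)/2$ the lower bound also holds for randomized methods.

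## 1. Introduction

Many reconstruction problems in signal processing and statistics ask for a vector that fits noisy data, respects known bounds and has few nonzero entries. A direct model is

$$\min_{x\in X}\ H(x):=f(x)+\lambda\|x\|_0,\qquad X=\{x\in\mathbb R^n:\ l\le x\le u\},\tag{1}$$

where $f$ is a convex fidelity term with $L$-Lipschitz gradient, $\lambda>0$, and $\|x\|_0$ counts the nonzero entries of $x$.

Sparse approximation is NP-hard [11], so one usually settles for a stationary point. The proximal iterative hard thresholding (PIHT) method [3, 10] chooses a proximal parameter $\mu>0$ and iterates $x^{k+1}\in T_\mu(x^k)$, where

$$T_\mu(x):=\operatorname*{arg\,min}_{y\in X}\ \lambda\|y\|_0+\langle\nabla f(x),y-x\rangle+\frac{L+\mu}{2}\|y-x\|^2 .\tag{2}$$

Zhang and Zhang [17] accelerate PIHT by taking $x^{k+1}\in T_\mu(y^{k+1})$ at a safeguarded extrapolated point $y^{k+1}$. They prove that $\|x^k-y^k\|\to0$ and that the support changes finitely often. For constant extrapolation weights, they also prove convergence to a local minimizer.

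Local minimality alone says little here, since $0$ is a local minimizer whenever it is feasible. The informative property of the limit is that it is a fixed point of $T_\mu$. This property becomes stronger as $\mu$ decreases. The convergence theory treats all $\mu>0$ alike, and the experiments of [17] take $\mu=10^{-6}$.

We ask what this choice can cost: *for which $\mu$ can some method find an approximate fixed point of $T_\mu$, on every box, with polynomially many evaluations of $f$ and $\nabla f$?* By polynomial we mean polynomial in $n$ and in the logarithms of the accuracy and of the bounds. Let $\alpha\in[0,L)$ be the modulus of strong convexity of $f$. The answer is as follows.

- If $\mu\ge L-\alpha$, a deterministic polynomial method exists (Theorem 2.6).
- If $\mu<L-\alpha$, every deterministic method needs $2^{n^{1/6}}$ evaluations in the worst case. If $\mu<(L-\alpha)/2$, randomization does not remove this bound (Theorem 3.4).

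The first lower bound covers every deterministic choice of extrapolation, restart, line search and warm start. For small $\mu/L$ it applies to functions whose condition number is close to $1$.

Section 2 presents the polynomial method, and Section 3 proves the lower bounds. Section 4 compares the results with earlier work, and Section 5 concludes.

## 2. Algorithm and its complexity

### 2.1. Preliminaries

We use the following notation.

- $\mathcal F_{\alpha,L}$ is the class of functions $f$ on a Euclidean space for which $f-\frac\alpha2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are both convex. Such an $f$ has an $L$-Lipschitz gradient, and by [13, Theorem 2.1.5],
$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{3}$$
- A *query* at $x\in\mathbb R^n$ returns $f(x)$ and $\nabla f(x)$.
- A *$\zeta$-minimizer* is a feasible point whose value exceeds the minimum by at most $\zeta$.
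- $\tau:=\sqrt{2\lambda/(L+\mu)}$.
- Problem (2) is separable. Its $i$th coordinate minimizes, over $[l_i,u_i]$, the function
$$q_i(t):=\lambda\|t\|_0+\partial_if(x)(t-x_i)+\tfrac{L+\mu}2(t-x_i)^2 .$$

**Definition 2.1.** A point $x\in X$ is *$(\mu,\varepsilon)$-stationary* if $\|x^+-x\|\le\varepsilon$ for some $x^+\in T_\mu(x)$.

For every $\varepsilon>0$, the points $y^k$ of [17] are $(\mu,\varepsilon)$-stationary for all large $k$. The next two lemmas collect standard facts.

**Lemma 2.2.** *Let $f\in\mathcal F_{\alpha,L}$, $x\in X$ and $x^+\in T_\mu(x)$.*

1. $H(x^+)\le f(x)+\sum_iq_i(x_i^+)-\frac\mu2\|x^+-x\|^2\le H(x)-\frac\mu2\|x^+-x\|^2$.
2. *If $0\in[l_i,u_i]$, then $x_i^+\in\{0,l_i,u_i\}$ or $|x_i^+|\ge\tau$.*
3. *A $(\mu,\varepsilon)$-stationary point is $(\mu',\varepsilon)$-stationary for every $\mu'>\mu$.*

*Proof.* 1. Use (3) and $q_i(x_i^+)\le q_i(x_i)=\lambda\|x_i\|_0$.

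2. A nonzero interior minimizer $t$ minimizes the quadratic part of $q_i$. Hence $0\le q_i(0)-q_i(t)=\frac{L+\mu}2t^2-\lambda$.

3. Let $y\in T_{\mu'}(x)$. Adding the optimality inequalities of $y$ and $x^+$ gives $\|y-x\|\le\|x^+-x\|$. ∎

**Lemma 2.3.** *Let $f\in\mathcal F_{\alpha,L}$ and $P\subseteq\{1,\dots,n\}$. Let $Y$ be a box of diameter at most $D$ in the remaining coordinates. For $z\in\mathbb R^P$ put $S(z)=\{z\}\times Y$ and $\tilde f(z)=\min_{S(z)}f$.*

1. $\tilde f\in\mathcal F_{\alpha,L}$.
2. *If $x$ and $x'$ are $\zeta$-minimizers of $f$ on $S(z)$ and $S(z')$, then*
$$\|\nabla f(x)-\nabla f(x')\|\le L\|z-z'\|+2\sqrt{2L\zeta}.$$
3. *A $\zeta$-minimizer on $S(z)$ can be found with $O(n^2\log(2n+nLD^2/\zeta))$ queries.*

*Proof.* 1. The function $\tilde f-\frac\alpha2\|z\|^2$ is a partial minimum of a jointly convex function. The function $\frac L2\|z\|^2-\tilde f$ is a maximum of convex functions.

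2. Let $g,g'$ be the gradients at exact minimizers $x_*,x_*'$ on the two slices. By (3) and optimality over $Y$,
$$\tfrac1L\|g-g'\|^2\le\langle g-g',x_*-x_*'\rangle\le\langle g_P-g'_P,z-z'\rangle .$$
Hence $\|g-g'\|\le L\|z-z'\|$. By (3) again, $\|\nabla f(x)-g\|^2\le2L\zeta$, and likewise at $x'$.

3. Query one point of $S(z)$. A partial derivative of modulus greater than $LD$ there has constant sign on $S(z)$, so its coordinate can be fixed at the better endpoint. On the remaining face, $f$ varies by at most $V=2\sqrt nLD^2$. After mapping this face onto a cube, the ellipsoid method reaches accuracy $\zeta$ with $O(n^2\log(2n+nV/\zeta))$ queries [4, Theorem 2.4]. ∎

### 2.2. Model and algorithm

**Assumption A.**

1. $f\in\mathcal F_{\alpha,L}$ with $0\le\alpha<L$, and the box $X\ne\{0\}$ is bounded.
2. A method knows $\alpha,L,\mu,\lambda,l,u$ and $\varepsilon>0$. It learns about $f$ only through queries.

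Let $D$ be the diameter of $X$, and let $\delta$ be the smallest modulus of a nonzero entry of $l$ or $u$. We measure the size of an instance by $n$ and

$$\Lambda:=\log\Big(2+\frac{D}{\min\{\varepsilon,\delta,\sqrt{\lambda/L}\}}\Big).$$

By Lemma 2.2(3), the range $\mu\ge L-\alpha$ reduces to $\mu=L-\alpha$. Dividing $f,\lambda,\alpha,L,\mu$ by $\mu$ changes neither $T_\mu$ nor $\Lambda$. So in the algorithms and proofs of this section,

$$\mu=1\le L,\qquad L-\alpha=1.$$

Put

$$\gamma=\frac1{10n},\qquad \theta=\frac1{480n^3},\qquad \sigma=\frac{\tau}{4\sqrt n},\qquad \zeta=\frac\gamma4\min\{\varepsilon,\delta,\sigma\}^2 .$$

Then $\lambda=8n(L+1)\sigma^2$.

When a bound is much smaller than $\tau$, thresholding only chooses between that bound and $0$. We therefore begin with a binary problem. Let $|B|\le n$, let $a_i\neq0$ for $i\in B$, and let $F\in\mathcal F_{\alpha,L}$ be defined on $\mathbb R^B$.

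For a vertex $z\in\prod_{i\in B}\{0,a_i\}$, let $z^Q$ be the vertex obtained by flipping the coordinates in $Q$, and write $z^i=z^{\{i\}}$. The *relative gain* of a flip is

$$\kappa_i(z):=\frac{2\,(F(z)-F(z^i))}{a_i^2}.$$

The following procedure uses estimates $\hat\kappa_i$ with $|\hat\kappa_i-\kappa_i|\le\gamma$.

---

**Algorithm 1 (sweep through the scales)**

Start from a given vertex, and return it if $B=\emptyset$. Put $b_k=\theta^{k-1}\max_i|a_i|$ and $B_k=\{i:\ b_{k+1}<|a_i|\le b_k\}$ for $k\ge1$, and put $B_0=\emptyset$.

For each $k=0,1,\dots$ with $B_k\cup B_{k+1}\ne\emptyset$, in increasing order, perform phase $k$:

- (a) Visit each $i\in B_{k+1}$ once, and flip it if $\hat\kappa_i>2\gamma$.
- (b) While some $i\in B_k$ has $\hat\kappa_i>1-4\gamma$, or some $i\in B_{k+1}$ has $\hat\kappa_i>2\gamma$, flip one such $i$.

Return the last vertex.

---

The schedule of two adjacent blocks with two different tolerances is due to Caragiannis, Fanelli, Gravin and Skopalik [5], who used it for congestion games.

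We return to problem (1). An endpoint of an interval $[l_i,u_i]$ containing $0$ is *short* if it is nonzero and has modulus less than $2\sigma$. Coordinate $i$ of a point $x$ is *pinned* if $x_i$ is $0$ or a short endpoint. Otherwise it is *free*.

---

**Algorithm 2**

Compute a $\zeta$-minimizer $x^0$ of $f$ on $X$, and take $x\in T_1(x^0)$. Repeat the following round.

1. Let $P$ be the set of pinned coordinates of $x$. For each free $i$, let $Y_i=\{t\in[l_i,u_i]:tx_i\ge0\}$. Define $S(z)$ and $\tilde f$ as in Lemma 2.3, with $Y=\prod Y_i$. Compute a $\zeta$-minimizer $\bar x$ on $S(x_P)$, and let $g=\nabla f(\bar x)$.
2. For $i\in P$, put $a_i=u_i$ if $g_i\le0$, and $a_i=l_i$ otherwise. Put $z_i^0=x_i$ if $x_i=a_i$, and $z_i^0=0$ otherwise. Let $B=\{i\in P:\ a_i\text{ is short}\}$.
3. Keeping $z_i=0$ on $P\setminus B$, run Algorithm 1 from $z^0$ on
$$F(z)=\tilde f(z)+\lambda\sum_{i\in B}z_i/a_i+\lambda(n-|P|).$$
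Evaluate $\tilde f$ by means of $\zeta$-minimizers. Let $z'$ be the result, and let $x'$ be a $\zeta$-minimizer on $S(z')$.
4. Take $x^+\in T_1(x')$. If $\|x^+-x'\|\le\varepsilon$, return $x'$. Otherwise set $x=x^+$.

---

By Lemma 2.3(1), $F\in\mathcal F_{\alpha,L}$. Its computed values have errors in $[0,\zeta]$, so the estimates $\hat\kappa_i$ have errors at most $2\zeta/\delta^2\le\gamma/2$.

### 2.3. Complexity analysis

The second part of the next lemma is the source of the threshold. If no single flip has a positive gain, then flipping a whole set gains less than half the squared distance travelled.

**Lemma 2.4.** *Let $z,z'$ be vertices and let $Q\subseteq B$.*

1. *If $z_i=z_i'$, then $|\kappa_i(z)-\kappa_i(z')|\le2\|z-z'\|/|a_i|$.*
2. $2\,(F(z)-F(z^Q))\le\sum_{i\in Q}\big(1-\frac1n+\kappa_i(z)\big)a_i^2$.

*Proof.* Subtracting $\frac\alpha2\sum_iz_i(z_i-a_i)$ does not change $F$ at the vertices. Since $L-\alpha=1$, we may assume that $F\in\mathcal F_{0,1}$.

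1. Integrate $\nabla F$ along the parallel edges $[z,z^i]$ and $[z',(z')^i]$, and use that $\nabla F$ is $1$-Lipschitz.

2. Let $k=|Q|\ge1$. Let $\ell$ be the affine tangent to $F$ at $p=\frac1k\sum_{i\in Q}z^i$. Then $\ell\le F\le\ell+\frac12\|\cdot-p\|^2$, and $\ell(z^Q)+(k-1)\ell(z)=\sum_{i\in Q}\ell(z^i)$. Hence
$$\sum_{i\in Q}F(z^i)-F(z^Q)-(k-1)F(z)\le\frac12\sum_{i\in Q}\|z^i-p\|^2=\frac12\Big(1-\frac1k\Big)\sum_{i\in Q}a_i^2 .$$
Rearrange and use $k\le n$. ∎

**Lemma 2.5.** *Algorithm 1 never increases $F$ and uses $O(n^{13})$ approximate values of $F$. Its output satisfies $\kappa_i\le1-2\gamma$ for all $i\in B$.*

*Proof.* Every flip has $\kappa_i>\gamma$, so it decreases $F$.

Consider phase $k$, and write $b=b_{k+1}$. At the start of the phase, $\kappa_i\le3\gamma$ for $i\in B_k$, by the stopping rule of phase $k-1$. For $i\in B_{k+1}$ the same bound holds just after its visit in (a), because a flip changes the sign of $\kappa_i$. Any part of (a) moves the vertex by at most $\sqrt n\,b$.

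Let $z$ be the vertex at the start of (b). By Lemma 2.4(1),
$$\kappa_i(z)a_i^2\le3\gamma a_i^2+2\sqrt n\,b|a_i|\le4\gamma a_i^2+nb^2/\gamma,\qquad i\in B_k\cup B_{k+1}.$$

Let $z^Q$ be any vertex reached during (b). Put $G=2(F(z)-F(z^Q))$ and $E=\sum_{i\in Q\cap B_k}a_i^2$. Each $i\in Q\cap B_k$ has been flipped at least once, with relative gain above $1-5\gamma$. Together with Lemma 2.4(2) and $1/n=10\gamma$, this gives
$$(1-5\gamma)E\le G\le(1-6\gamma)E+11n^3b^2 .$$
Therefore $E\le110n^4b^2$ and $G\le121n^4b^2$.

Each flip in (b) adds more than $\gamma\theta^2b^2$ to $G$, so the phase has $O(n^{11})$ flips. There are at most $2n$ phases, and each test of the loop needs $O(n)$ values. This proves the count.

The net displacement in phase $k$ is at most $\sqrt n\,b+\sqrt{E+nb^2}\le12n^2b_{k+1}$. A coordinate $i\in B_k$ has $\kappa_i\le1-3\gamma$ at the end of phase $k$, and it is never flipped again. All later phases together move the vertex by at most $24n^2b_{k+2}\le24n^2\theta|a_i|$. By Lemma 2.4(1), they increase $\kappa_i$ by at most $48n^2\theta=\gamma$. ∎

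**Theorem 2.6.** *Suppose that Assumption A holds and $\mu\ge L-\alpha$. Put $\nu=L/(L-\alpha)$. After the normalization of Section 2.2, Algorithm 2 returns a $(\mu,\varepsilon)$-stationary point using*
$$O\big(\nu\,n^{17}(\Lambda+\log(n\nu))\big)$$
*queries.*

*Proof.* Consider one round. Put
$$H'=f(x')+\lambda\|z'\|_0+\lambda(n-|P|),$$
so that $H(x')\le H'$.

Suppose that step 2 replaces a nonzero $x_i$ by $0$. Then $x_i$ is the endpoint opposite to $a_i$, so $g_ix_i\ge0$. Moreover $\frac L2x_i^2\le\lambda$. By (3) at $\bar x$, it follows that $F(z^0)\le f(\bar x)+\lambda\|x\|_0\le H(x)+\zeta$. Lemma 2.5 then gives
$$H'\le F(z')+\zeta\le H(x)+2\zeta.\tag{4}$$

We claim that either the algorithm stops or $H(x^+)\le H'-\sigma^2/2$. Let $g'=\nabla f(x')$, and let $q_i$ be the functions of Section 2.1 at the point $x'$.

**Case 1:** $\|x^+-x'\|\ge\sigma$. The claim follows from Lemma 2.2(1).

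**Case 2:** some free $i$ has $0\in[l_i,u_i]$ and $|x_i'|\le\sigma$. By symmetry, assume $Y_i=[0,u_i]$. Since $x$ is an output of $T_1$, Lemma 2.2(2) gives $u_i\ge x_i\ge2\sigma$. Hence $x'+\sigma e_i\in S(z')$.

By (3), $-\zeta\le g_i'\sigma+\frac L2\sigma^2$, so $g_i'\ge-\frac{L+1}2\sigma$. Therefore
$$q_i(x_i^+)\le q_i(0)\le(L+1)\sigma^2\le\lambda-\sigma^2 .$$
The quantity $H'$ charges $\lambda$ for coordinate $i$, so Lemma 2.2(1) yields $H(x^+)\le H'-\sigma^2$.

**Case 3:** neither of the previous cases holds. We first show that $x_P^+=z'$. For $i\in P$ we have $|x_i^+|<3\sigma<\tau$, so $x_i^+\in\{0,l_i,u_i\}$.

Suppose that $x_i^+\notin\{0,a_i\}$. Then $x_i^+$ is the endpoint opposite to $a_i$. Thus $g_ix_i^+\ge0$, $x_i^+x_i'\le0$ and $|x_i^+|<\sigma$. Since $\|z'-x_P\|\le4\sigma\sqrt n$, Lemma 2.3(2) gives $\|g'-g\|\le5L\sigma\sqrt n$. Hence
$$q_i(x_i^+)-q_i(0)\ge\lambda+g_i'x_i^+\ge\lambda-5L\sqrt n\,\sigma^2>0,$$
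which is impossible.

So if $x_i^+\ne x_i'$, then $\{x_i',x_i^+\}=\{0,a_i\}$ and $0<|a_i|<\sigma$. In particular $i\in B$. Changing only coordinate $i$ of $x'$ and using (3), we obtain
$$F((z')^i)-F(z')\le\zeta+q_i(x_i^+)-q_i(x_i')-\tfrac12a_i^2\le\zeta-\tfrac12a_i^2 .$$
Thus $\kappa_i(z')\ge1-\gamma/2$, contrary to Lemma 2.5. This proves $x_P^+=z'$.

For each free $i$, the numbers $x_i'$ and $x_i^+$ are nonzero and have the same sign. So $x^+\in S(z')$, and $x^+$ has the same support as $x'$. Lemma 2.2(1) gives $\|x^+-x'\|^2\le2\zeta\le\varepsilon^2$, and the algorithm stops. The claim is proved.

By (4), every round except the last decreases $H$ by at least $\sigma^2/4$. Initially $H\le\min_Xf+\zeta+n\lambda$, and always $H\ge\min_Xf$. Hence there are $O(n^2L)$ rounds. Each round solves $O(n^{13})$ convex problems, and by Lemma 2.3(3) each of these costs $O(n^2(\Lambda+\log(nL)))$ queries. The normalized $L$ equals $\nu$. ∎

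**Remark 1.** The identity $L-\alpha=1$ enters only through Lemma 2.4. Suppose that $0<\mu<L-\alpha$ and $\delta^2\ge\lambda/(2n(L+\mu))$. Then there are no short endpoints, and $B$ is always empty. After dividing the data by $\mu$, the same proof gives $O(n^2L/\mu)$ rounds. For fixed $\mu/L$, a superpolynomial lower bound therefore requires a box with short endpoints.

## 3. Lower bounds

In this section we divide the data by $L-\alpha$, so that $L-\alpha=1$ and $\mu<1$. The auxiliary notation is independent of that used for Algorithms 1 and 2.

The construction groups coordinates into registers whose side lengths grow slowly. A group of active registers pushes the next register with strength almost $1/2$, while the thresholding map resists only pushes up to $\mu/2$. So activity spreads from the smallest scale to arbitrarily large scales. We use this to increment a binary counter, and we arrange that one query reveals at most one increment.

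### 3.1. Preliminaries

Fix a sufficiently large integer $w$, depending only on $\mu$, and put $\eta=1/w$. Let $d$ be an integer tending to infinity, and put
$$r=\lceil d^{1.1}\rceil,\qquad N=\lceil d^{3.5}\rceil .$$
Then $d=o(r)$ and $r^3=o(N)$.

The constants in $O(\eta)$ are absolute. The letter $C$ denotes constants depending only on $\eta$. All $o(\cdot)$ terms refer to $d\to\infty$ with $\eta$ fixed, and they are uniform in all other variables. We fix three smooth functions on $\mathbb R$:

- a bounded $\rho$ with $\rho(t)=t$ on $[0,1]$, $|\rho'|\le1$ and $|\rho''|\le\eta$;
- a step $\psi$ with values in $[0,1]$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$;
- a function $h$ with $h=0$ on $(-\infty,\eta]$, $0\le h''\le1$ and $\min\{t-2\eta,1\}\le h'(t)\le2$.

The activity of a register will be measured by a *detector*. A detector is small at all previously queried points. At every vertex where it is not almost $1$ or larger, it has almost full slope along some edge.

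**Lemma 3.1.** *For large $d$ and every $Y\subset\mathbb R^N$ with $1\le|Y|\le4^d$, there is a smooth $m:\mathbb R^N\to\mathbb R$ with the following properties.*

1. *Everywhere, $|m|\le C$, $\|\nabla m\|^2\le(1+\eta)/r$ and $\|\nabla^2m\|\le2\eta/r$.*
2. *$m\le\eta/2$ on $Y$.*
3. *At every $\xi\in\{0,1\}^N$ we have $m(\xi)\ge-\eta$. If $m(\xi)<1-\eta$, then $(1-2\xi_i)\,\partial_im(\xi)\ge(1-\eta)/r$ for some $i$.*

*Proof.* Let $K=\sup|\rho|$. Apply $\rho$ coordinatewise, and put $Y'=\rho(Y)$. Let $V(t)=A_0t^2(1-t)^2$, where $A_0$ is so large that $V(t)\ge2K+1$ whenever $\operatorname{dist}(t,\{0,1\})\ge\eta/2$.

Define probability weights on $Y'$, and their mean, by
$$\theta_y(\xi)\propto e^{-r\|\xi-y\|^2/N},\qquad \bar y(\xi)=\sum_{y\in Y'}\theta_y(\xi)\,y .$$
For a set $R$ of $r$ indices, to be chosen below, put
$$\beta_i(\xi)=\cos(\pi\bar y_i)\,(\xi_i-\bar y_i)+V(\bar y_i),\qquad \tilde m(\xi)=\frac1r\sum_{i\in R}\beta_i(\xi)-\frac1N\sum_{i=1}^NV(\xi_i).$$
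Finally, let $m(\xi)=\tilde m(\rho(\xi))$.

1. Clearly $|m|\le C$. The derivative $\partial_j\bar y_i$ is $2r/N$ times a covariance under the weights $\theta_y$. The derivative $\partial_j\partial_k\bar y_i$ is $(2r/N)^2$ times a third central moment. Hence $|\partial_j\bar y_i|\le Cr/N$ and $\|\nabla^2\bar y_i\|\le Cr^2/N$. On $[-K,K]^N$ this gives
$$\Big|\partial_j\tilde m-\frac{\mathbf 1_{j\in R}}r\cos(\pi\bar y_j)\Big|\le\frac{Cr}N .\tag{5}$$
It follows that $\|\nabla\tilde m\|\le r^{-1/2}+Cr/\sqrt N=(1+o(1))r^{-1/2}$ and $\|\nabla\tilde m\|_\infty\le(1+o(1))/r$.

   In $\nabla^2\tilde m$, the mixed terms involving $e_i\nabla\bar y_i^{\top}$ and their transposes have total Frobenius norm at most $C\sqrt{r/N}$. All other terms have total operator norm at most $Cr^2/N$. So $\|\nabla^2\tilde m\|=o(1/r)$. The chain rule and the bounds on $\rho'$ and $\rho''$ give property 1 for every $R$.

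2. Let $\xi\in Y'$. The normalizing sum of the weights is at least $1$, so $r\|\xi-y\|^2/N\le-\log\theta_y(\xi)$. Therefore
$$\frac1N\|\bar y(\xi)-\xi\|^2\le\sum_y\theta_y\frac{\|\xi-y\|^2}N\le\frac{\log|Y'|}r=o(1).$$
Since $|\beta_i(\xi)-V(\xi_i)|\le C|\xi_i-\bar y_i|$, the averages of $\beta_i(\xi)$ and of $V(\xi_i)$ over all $N$ indices differ by $o(1)$.

   Now choose $R$ uniformly at random. By Hoeffding's inequality for sampling without replacement [8], the average of $\beta_i(\xi)$ over $R$ exceeds its full average by more than $\eta/4$ with probability at most $e^{-r/C}$. Since $4^de^{-r/C}<1$ for large $d$, some $R$ gives property 2.

3. At a vertex, $m(\xi)=\frac1r\sum_{i\in R}\beta_i(\xi)$. For each $i\in R$ there are three possibilities.
   - If $\operatorname{dist}(\bar y_i,\{0,1\})\ge\eta/2$, then $\beta_i\ge1$.
   - If $|\bar y_i-(1-\xi_i)|<\eta/2$, then $\beta_i\ge(1-\eta/2)^2\ge1-\eta$.
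   - If $|\bar y_i-\xi_i|<\eta/2$, then $\beta_i\ge-\eta/2$ and $(1-2\xi_i)\cos(\pi\bar y_i)\ge1-\eta/2$.

   Thus $m(\xi)\ge-\eta$. If $m(\xi)<1-\eta$, the last possibility occurs for some $i\in R$, and (5) gives the required derivative. ∎

### 3.2. The hard model

**The box.** Put $b_j=(1+\eta^2)^j$ for $j\in\mathbb Z$. Let $J$ be the least integer with $b_J\ge d^2$, and put $\Gamma=b_J$. Then $J\le C\log d$.

We take $X=\prod_i[0,u_i]$ and write $\xi_i=x_i/u_i$. There are $d$ *levels*. In the variables $\xi$, level $t$ consists of

- *registers* $\xi^{t,j}\in\mathbb R^N$ for $1\le j\le tJ$, whose coordinates have side length $u_i=b_j$;
- one *flag* $s_t\in\mathbb R$, with side length $\Gamma^t$.

The dimension is at most $Cd^{5.5}\log d$. We may add further coordinates of side length $1$, on which the function $\Phi$ below does not depend. Put
$$\lambda=(L+\mu)\Gamma^{2d},\qquad\varepsilon=\frac{\eta}{2L+\mu}.$$
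Then $1\le u_i<\tau$ for all $i$.

**The counter.** Let $\bar c=2^d-1$. For $1\le c\le\bar c$, let $c_1,\dots,c_d$ be the binary digits of $c$, least significant first. Let $t(c)$ be the position of its lowest digit $1$.

Let $m_1,\dots,m_{\bar c}$ be smooth functions with property 1 of Lemma 3.1. With $t=t(c)$, define
$$z_c=m_c(\xi^{t,tJ}),\qquad
m_{c,j}=\begin{cases}\psi(z_{c-1}),&j\le0,\\ m_c(\xi^{t,j}),&1\le j\le tJ,\\ 0,&j>tJ,\end{cases}
\qquad A_{c,k}=\frac1w\sum_{j=k-w+1}^km_{c,j},$$
where $z_0\equiv1$. We call $\psi(z_{c-1})$ the *trigger* of $c$. Next put
$$W_c=r\sum_{k=1}^{tJ+w-1}b_k^2\,h(A_{c,k}),\qquad U_c=2\Gamma^{2t}\rho(s_t)\,\psi\big(z_c-\tfrac14\big),$$
$$\chi_c=\prod_{k>t,\ c_k=1}\psi\big(s_k-\tfrac13\big)\prod_{k>t,\ c_k=0}\psi\big(\tfrac23-s_k\big).$$
The term $W_c$ carries the trigger up through level $t$, and $U_c$ then switches on the flag $s_t$. The *gate* $\chi_c$ checks that the higher flags agree with $c$. Gates of different integers with the same $t(c)$ have disjoint supports.

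Finally, set
$$\Phi(\xi)=\sum_{c=1}^{\bar c}\chi_c\,(W_c+U_c)-\sum_{t=1}^d\Gamma^{2t}s_t,\qquad\phi(x)=\Phi(\xi).\tag{6}$$

**Lemma 3.2.** *There is $\eta_1=O(\eta)$, independent of the functions $m_c$, such that for large $d$,*
$$-\eta_1I\preceq\nabla^2\phi\preceq(1+\eta_1)I\quad\text{on }\mathbb R^n.$$

*Proof.* All derivatives in this proof are taken in $x$. Let $v$ be a unit vector. Denote its components in register $(t,j)$ and in level $t$ by $v^{t,j}$ and $v^t$.

Fix $c$ and let $t=t(c)$. For $1\le j\le tJ$,
$$(\partial_vm_{c,j})^2\le\frac{(1+\eta)\|v^{t,j}\|^2}{rb_j^2},\qquad|\partial_v^2m_{c,j}|\le\frac{2\eta\|v^{t,j}\|^2}{rb_j^2}.$$
For $j\le0$ both left-hand sides are at most $C/(r\Gamma^2)$, because a nonconstant trigger depends on a register of side length at least $\Gamma$.

We have
$$\partial_v^2W_c=r\sum_kb_k^2\big[h''(A_{c,k})(\partial_vA_{c,k})^2+h'(A_{c,k})\,\partial_v^2A_{c,k}\big].$$
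By the Cauchy–Schwarz inequality, $(\partial_vA_{c,k})^2$ is at most the average of $(\partial_vm_{c,j})^2$ over the window $k-w<j\le k$. Each $j$ lies in at most $w$ windows, and $b_k^2\le e^{2\eta}b_j^2$ in each of them. Hence
$$-O(\eta)\|v^t\|^2-C\Gamma^{-2}\le\partial_v^2W_c\le(1+O(\eta))\|v^t\|^2+C\Gamma^{-2}.$$
Direct differentiation also gives $|\partial_v^2U_c|\le(2\eta+Cr^{-1/2})\|v^t\|^2$.

It remains to bound the terms containing a derivative of the gate. Summing geometric series, we get
$$|W_c+U_c|\le Cr\Gamma^{2t},\quad\|\nabla(W_c+U_c)\|\le C\sqrt r\,\Gamma^t,\quad\|\nabla\chi_c\|\le C\Gamma^{-t-1},\quad\|\nabla^2\chi_c\|\le C\Gamma^{-2t-2}.$$
So these terms contribute at most $C(\sqrt r/\Gamma+r/\Gamma^2)=o(1/d)$.

Near any point, at most one gate per level is nonzero. Summing over the levels, and using $0\le\chi_c\le1$ and $\sum_t\|v^t\|^2\le1$, proves the lemma. ∎

We now define
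$$f(x)=\frac{L-\eta_1}2\sum_ix_i(x_i-u_i)-\lambda\sum_i\frac{x_i}{u_i}-\frac{1-\eta_1}{1+\eta_1}\,\phi(x).\tag{7}$$
By Lemma 3.2, $(L-1)I\preceq\nabla^2f\preceq LI$. Thus $f\in\mathcal F_{\alpha,L}$.

### 3.3. Complexity analysis

We first show that every stationary point activates the last detector.

**Lemma 3.3.** *Suppose that every $m_c$ has properties 1 and 3 of Lemma 3.1. For large $d$, every $(\mu,\varepsilon)$-stationary point for (7) satisfies $z_{\bar c}>\frac14$.*

*Proof.* Let $x^+\in T_\mu(x)$ with $\|x^+-x\|\le\varepsilon$. By Lemma 2.2(2), $x^+$ is a vertex of $X$. Let $\xi\in\{0,1\}^n$ be its normalized coordinates, and evaluate all functions at $\xi$. Since $z_{\bar c}$ is $1$-Lipschitz in $x$ and $\varepsilon\le\eta$, it suffices to show that $z_{\bar c}>\frac12$ at $\xi$.

**Step 1: all pushes are small.** Define the *push* on coordinate $i$ by
$$p_i=(1-2\xi_i)\,\partial_i\Phi(\xi)/u_i^2 .$$
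Let $\Delta=(1-2\xi_i)u_i$. The optimality of $x_i^+$ gives
$$\begin{aligned}
0&\le q_i(x_i^++\Delta)-q_i(x_i^+)\\
&\le\lambda(1-2\xi_i)+\partial_if(x^+)\Delta+\tfrac{L+\mu}2u_i^2+(2L+\mu)\varepsilon u_i\\
&\le\Big(\frac{\mu+\eta_1}2-\frac{1-\eta_1}{1+\eta_1}\,p_i+\eta\Big)u_i^2 .
\end{aligned}$$
Hence
$$p_i\le\frac\mu2+O(\eta)\qquad\text{for all }i.\tag{8}$$

**Step 2: the flags.** All gates are constant near $\xi$. In each level $t$ exactly one gate equals $1$, and the others vanish. That gate belongs to the integer $c(t)$ whose lowest digit $1$ is in position $t$ and whose higher digits agree with the flags.

The push on $s_t$ is $(1-2s_t)\big(2\psi(z_{c(t)}-\frac14)-1\big)$. By (8) it is less than $1$. Therefore
$$s_t=1\ \Rightarrow\ z_{c(t)}>\tfrac12,\qquad s_t=0\ \Rightarrow\ z_{c(t)}<\tfrac34 .$$

Let $e$ be the integer with digits $s_1,\dots,s_d$. If $e\ge1$, then $c(t(e))=e$, so $z_e>\frac12$. This inequality also holds for $e=0$. If $e=\bar c$, we are done.

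Otherwise put $c=e+1$ and $t=t(c)$. Then $s_t=0$ and $c(t)=c$. So $z_c<\frac34$, while the trigger of $c$ equals $1$. We show that this is impossible.

**Step 3: the first inactive register.** For a coordinate $i$ of a register $(t,j)$ in this level,
$$p_i=r\,(1-2\xi_i)\,\partial_im_c(\xi^{t,j})\,\Theta_j+o(1),\qquad\Theta_j:=\frac1w\sum_{k=j}^{j+w-1}\frac{b_k^2}{b_j^2}\,h'(A_{c,k})\ge0 .\tag{9}$$
Indeed, $U_c$ contributes nothing because $\rho(s_t)=0$. The only other dependence on this register is through the triggers of at most $d$ terms, and it occurs only when $j=tJ$. Each of these terms contributes at most $C\sqrt r/\Gamma^2=o(1/d)$ to $p_i$.

Let $j\ge1$ be the least index with $m_{c,j}<1-\eta$. Since $z_c<\frac34$, we have $j\le tJ$. For $0\le a<w$, the window ending at $j+a$ contains $w-1-a$ indices below $j$. Their values are at least $1-\eta$, and all other values are at least $-\eta$. Thus $A_{c,j+a}\ge(w-1-a)/w-\eta$, and
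$$\Theta_j\ge\frac1w\sum_{a=0}^{w-1}\Big(\frac{w-1-a}w-3\eta\Big)\ge\frac12-4\eta .$$
Property 3 and (9) now give a coordinate with $p_i\ge\frac12-O(\eta)$. Since $\mu<1$, this contradicts (8) when $\eta$ is small enough. ∎

**Theorem 3.4.** *Let $0\le\alpha<L$, $0<\mu<L-\alpha$ and $\lambda>0$. For every sufficiently large $n$ there are a box $X=\prod_{i=1}^n[0,u_i]$ and an accuracy $\varepsilon>0$, with $\Lambda\le n$, such that the following hold.*

1. *Every deterministic method making fewer than $2^{n^{1/6}}$ queries fails to return a $(\mu,\varepsilon)$-stationary point for some $C^\infty$ function $f\in\mathcal F_{\alpha,L}$.*
2. *If $\mu<(L-\alpha)/2$, then every randomized method making fewer than $2^{n^{1/6}}$ queries has success probability $o(1)$ for some such $f$.*

*Proof.* Take $d=\lceil n^{1/6}\rceil+1$, so that $\bar c\ge2^{n^{1/6}}$. For large $n$ the construction fits in dimension $n$, and $\Lambda=O(d\log d)\le n$.

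The substitution $(X,\varepsilon,\lambda,f)\mapsto(aX,\,a\varepsilon,\,a^2\lambda,\,a^2f(\cdot/a))$ preserves stationarity, $\Lambda$ and $\mathcal F_{\alpha,L}$. So our particular value of $\lambda$ is no restriction. By adding queries, we may assume that the method queries $x^1,\dots,x^{\bar c}$ and returns $x^{\bar c}$.

Both parts rest on one observation. Suppose that
$$m_c\le\eta/2\ \text{ on all registers of }x^k,\quad\text{for all }c\ge k.\tag{10}$$
Then for $c>k$ the trigger of $c$ vanishes near $x^k$, and so do $W_c$ and $U_c$. Hence the answer to the $k$th query is determined by the terms with $c\le k$ in (6), and so by $m_1,\dots,m_k$.

1. We choose the detectors during the run. When $x^k$ is queried, let $Y_k$ be the set of all registers of $x^1,\dots,x^k$. It has at most $2^dd^2J\le4^d$ elements. Let $m_k$ be the function given by Lemma 3.1 for $Y_k$, and answer the query using only the terms with $c\le k$.

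   At the end, (7) defines a single function $f$. It satisfies (10) for every $k$, so all answers were correct for this $f$. The output has $z_{\bar c}\le\eta/2$. By Lemma 3.3, it is not $(\mu,\varepsilon)$-stationary.

2. Now $\mu<\frac12$ in normalized units. Let $R_1,\dots,R_{\bar c}$ be independent uniformly random $r$-subsets of $\{1,\dots,N\}$, and use
$$m_c(\xi)=\frac1r\sum_{i\in R_c}\rho(\xi_i)-\frac1N\sum_{i=1}^N\rho(\xi_i).$$
These functions have property 1 of Lemma 3.1. Also subtract from $\Phi$ the linear term $\frac14\sum u_i^2\xi_i$, where the sum runs over all register coordinates. Lemma 3.2 is unaffected.

   We check that the conclusion of Lemma 3.3 still holds. Steps 1 and 2 are unchanged, and (9) gains the term $-\frac14(1-2\xi_i)$. Consider the level $t$ of Step 3. A register coordinate $i\notin R_c$ with $\xi_i=1$ would have push at least $\frac14-o(1)$, contrary to (8). So all registers of this level are supported in $R_c$.

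   At such a register, $m_c\ge0$. If $m_c<1-\eta$, then some $i\in R_c$ has $\xi_i=0$, and $\partial_im_c=\frac1r-\frac1N\ge(1-\eta)/r$. Step 3 therefore gives a push of at least $\frac12-\frac14-O(\eta)$. For small $\eta$ this again contradicts (8).

   Now fix the random bits of the method. Consider the modified run in which the $k$th query is answered using only the terms with $c\le k$. In this run, $x^k$ depends only on $R_1,\dots,R_{k-1}$. For $c\ge k$, Hoeffding's inequality shows that $m_c$ exceeds $\eta/2$ on a given register of $x^k$ with probability at most $e^{-r/C}$.

   So (10) holds for all $k$, except with probability at most $4^dd^2Je^{-r/C}=o(1)$. When it holds, the true run coincides with the modified run, by induction on $k$, and the output is not stationary. Averaging over the random bits, we obtain a choice of $R_1,\dots,R_{\bar c}$ for which the success probability is $o(1)$. ∎

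## 4. Discussions

Fixed points of thresholding maps are a standard notion of stationarity in sparse optimization. Beck and Eldar [2] study them under a cardinality constraint, and Hazimeh and Mazumder [7] study them for the $\ell_0$ penalty.

The closest complexity result for problem (1) is due to Lu [10]. In our notation, he bounds the number of support changes of PIHT by
$$\frac{2\,(H(x^0)-H(x^*))}{\mu\min\{\delta,\tau\}^2},$$
where $x^*$ is the limit. He derives iteration bounds from this under a nondegeneracy condition. For the extrapolated method, the descent inequality of [17] yields a $(\mu,\varepsilon)$-stationary point within $1+2(H(x^0)-\min_X H)/(\mu\varepsilon^2)$ iterations. Both bounds can be exponential in $\Lambda$, and neither singles out a positive value of $\mu$.

Later work treats nonsmooth losses [15], variable metrics [18] and finite length of the iterates [16]. We know of no earlier bound that is polynomial in $n$ and $\Lambda$ on all boxes, and of no earlier threshold of this kind in $\mu$.

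Several of our tools come from other areas.

- The schedule of Algorithm 1, and the argument that later phases barely disturb earlier ones, follow [5]. Lemma 2.4 replaces the potential bound used there. Its factor $1-1/n$ lets us include the endpoint $\mu=L-\alpha$.
- Exponential query bounds for local search on the cube go back to Aldous [1]. For stationary points of smooth nonconvex functions, see [6, 9]. Here $f$ must be convex and smooth, and each coordinate is allowed a tolerance proportional to its squared side length.
- Weights on many scales are a familiar source of hardness for approximate equilibria [14].
- The resisting oracle is the technique of Nemirovski and Yudin [12]. Comparing the true run with a truncated run is also standard; see [6].

Table 1 summarizes the bounds.

| Result | Range of $\mu$ | Box | Number of queries |
|---|---|---|---|
| Descent bound from [17] | $\mu>0$ | any | $O\big(1+(H(x^0)-\min H)/(\mu\varepsilon^2)\big)$ |
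| Remark 1 | $0<\mu<L-\alpha$ | no short endpoints | polynomial in $n,\Lambda,L/\mu$ |
| Theorem 2.6 | $\mu\ge L-\alpha$ | any | polynomial in $n,\Lambda,L/(L-\alpha)$ |
| Theorem 3.4(1) | $\mu<L-\alpha$ | worst case | at least $2^{n^{1/6}}$, deterministic |
| Theorem 3.4(2) | $\mu<(L-\alpha)/2$ | worst case | at least $2^{n^{1/6}}$, randomized |

*Table 1. The cost of finding a $(\mu,\varepsilon)$-stationary point.*

We add three comments on the scope of these results.

- The method of [17] uses at most two gradients per iteration. So for $\mu<L-\alpha$ and any deterministic rule for its weights, there is an instance on which $\|x^k-y^k\|>\varepsilon$ for $\Omega(2^{n^{1/6}})$ iterations.
- The hard boxes have sides of very different lengths. The large cubes used in the experiments of [17] fall under Remark 1, so the lower bound does not conflict with the speed observed there.
- In the proof of Theorem 3.4, the omitted terms vanish in a neighbourhood of each query. The lower bounds therefore also hold for methods that use Hessians or higher derivatives.

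## 5. Conclusions and perspectives

For box-constrained $\ell_0$ minimization with $f\in\mathcal F_{\alpha,L}$, approximate fixed points of the thresholding map have polynomial deterministic query complexity if and only if $\mu\ge L-\alpha$. In the convex case, every step size below $1/L$ gives convergence. Only step sizes up to $1/(2L)$ give fixed points that can be found deterministically with polynomially many queries on every box.

Two questions remain open. For randomized methods, our results do not decide the range $(L-\alpha)/2\le\mu<L-\alpha$. Also, the exponent in Theorem 2.6 is far too large for computation, and it would be useful to have a practical method with a polynomial guarantee above the threshold.

## References

[1] D. Aldous, *Minimization algorithms and random walk on the $d$-cube*, Annals of Probability, 11 (1983), pp. 403–413.

[2] A. Beck and Y. C. Eldar, *Sparsity constrained nonlinear optimization: optimality conditions and algorithms*, SIAM Journal on Optimization, 23 (2013), pp. 1480–1509.

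[3] T. Blumensath and M. E. Davies, *Iterative thresholding for sparse approximations*, Journal of Fourier Analysis and Applications, 14 (2008), pp. 629–654.

[4] S. Bubeck, *Convex optimization: algorithms and complexity*, Foundations and Trends in Machine Learning, 8 (2015), pp. 231–357.

[5] I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik, *Efficient computation of approximate pure Nash equilibria in congestion games*, Proceedings of FOCS, 2011; arXiv:1104.2690.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[7] H. Hazimeh and R. Mazumder, *Fast best subset selection: coordinate descent and local combinatorial optimization algorithms*, Operations Research, 68 (2020), pp. 1517–1537.

[8] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, 58 (1963), pp. 13–30.

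[9] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, arXiv:2310.09157.

[10] Z. Lu, *Iterative hard thresholding methods for $l_0$ regularized convex cone programming*, Mathematical Programming, 147 (2014), pp. 125–154.

[11] B. K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM Journal on Computing, 24 (1995), pp. 227–234.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] A. Skopalik and B. Vöcking, *Inapproximability of pure Nash equilibria*, Proceedings of STOC, 2008.

[15] F. Wu, W. Bian, and X. Xue, *Smoothing fast iterative hard thresholding algorithm for $\ell_0$ regularized nonsmooth convex regression problem*, arXiv:2104.13107.

[16] F. Wu, J. Wei, and W. Bian, *Extrapolated hard thresholding algorithms with finite length for composite $\ell_0$ penalized problems*, arXiv:2501.08719.

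[17] X. Zhang and X. Zhang, *An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization*, arXiv:1709.01668.

[18] X. Zhang and X. Zhang, *Variable metric extrapolation proximal iterative hard thresholding method for $\ell_0$ minimization problem*, arXiv:2108.03365.
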